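# How Fast Must Expected Emphatic Traces Be Learned?

Claude

*Autonomous unpublished manuscript*

## Abstract

X-ETD($n$) reweights replayed $n$-step TD updates by a learned emphasis. Its convergence theorem fixes both the emphasis and the target policy, but in control the policy moves and the emphasis lags behind it. We determine how much lag can be tolerated with linear values, a tabular emphasis, and i.i.d. replay from a fixed behavior policy. Let $\lambda$ be the per-state learning rate of the emphasis relative to the value step size, $\beta$ the weight of the auxiliary Monte Carlo loss, and $L$ a bound on the emphasis-weighted feature covariance. The mean dynamics stay bounded under arbitrarily changing target policies if $\gamma^n(1+\beta)<1$ and

$$\lambda\ \ge\ \frac{\gamma^nL}{2\sqrt{1-\gamma^n(1+\beta)}} .$$

We construct examples showing that this threshold is exact when $\gamma^n(1+\beta)\ge2/3$, and tight within a factor of two otherwise. The Monte Carlo loss was proposed as a stabilizer, yet for $\beta\ge\gamma^{-n}-1$ no rate is safe. For $\beta=0$ and features of norm at most one, we also analyze the sampled algorithm. With $H=1/(1-\gamma^n)$, it is almost surely bounded if $\lambda>\frac12\gamma^nH^{3/2}$, and it can diverge under greedy target policies at $\lambda=(\frac12-o(1))H^{3/2}$ as $H\to\infty$.

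---

Off-policy TD learning with function approximation can diverge (Baird, 1995). Emphatic methods prevent this by giving more weight to the states that other states bootstrap from (Sutton et al., 2016; Jiang et al., 2021a). The weights are accumulated along a trajectory, so they cannot be computed from short replayed segments. Jiang et al. (2021b) therefore learn their expectation by time-reversed TD, optionally adding a regression on the Monte Carlo trace. They prove that the resulting algorithm, X-ETD($n$), converges if the emphasis is held fixed and is close enough to the true one.

That analysis treats emphasis learning as independent of value learning, which is correct for policy evaluation. In control, where the algorithm is deployed, the values change the target policy and the policy changes the true emphasis. A greedy policy can change it by a large amount in one update. The learned emphasis then need not be close to the true one at any time, however expressive its model is.

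We show that closeness is not needed. It suffices to learn the emphasis above a critical rate, which does not depend on how fast the policy changes. Below that rate, lag alone can cause divergence. To separate lag from approximation error, we store the emphasis in a table and keep the values linear. In this setting we prove:

1. boundedness above an explicit rate under arbitrary changes of target policy, for the mean dynamics and, without the Monte Carlo loss, for the sampled algorithm (Theorem 1);
2. a lower bound for the mean dynamics that equals this rate when $\gamma^n(1+\beta)\ge 2/3$, and is infinite once the Monte Carlo weight $\beta$ reaches $\gamma^{-n}-1$ (Theorem 2);
3. divergence of the sampled algorithm under greedy policies, at rates that match the upper bound as $\gamma^n\to1$ (Theorem 3).

## 1 Background

Norms are Euclidean or spectral unless marked. For a positive vector $m$, let $\langle x,y\rangle_m\doteq\sum_s m(s)x(s)y(s)$, with norm $\|\cdot\|_m$.

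### 1.1 Problem setup

Consider a finite MDP with constant discount $\gamma\in(0,1)$, whose action sets may depend on the state. Fix $n\ge1$ and put

$$g\doteq\gamma^n,\qquad H\doteq 1/(1-g).$$

For a policy $\pi$, let $Q_\pi\doteq P_\pi^n$ be the $n$-step transition matrix and $r^n_\pi\doteq\sum_{i<n}\gamma^iP_\pi^ir_\pi$ the $n$-step reward. Values are estimated by $v_w=\Phi w$, where row $s$ of $\Phi$ is $\phi(s)^\top$.

**Assumption 1.** (Behavior and features) The behavior policy $\mu$ is fixed, takes every action with positive probability, and induces an ergodic chain with stationary distribution $d_\mu$. The matrix $\Phi$ has full column rank.

We use the i.i.d. model of replay. At iteration $k$, the agent chooses a target policy $\pi_k$ as an arbitrary function of the past. It then receives an independent segment $(S_0,A_0,R_1,\dots,S_n)$ generated by $\mu$ from $S_0\sim d_\mu$. Write $\rho_{0:i}\doteq\prod_{j\le i}\pi_k(A_j|S_j)/\mu(A_j|S_j)$.

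### 1.2 X-ETD($n$) with a changing target policy

**Updates.** Starting from a table $f_0\ge1$, the algorithm performs

$$w_{k+1}=w_k+\alpha_kf_k(S_0)\sum_{i=0}^{n-1}\gamma^i\rho_{0:i}\big(R_{i+1}+\gamma v_{w_k}(S_{i+1})-v_{w_k}(S_i)\big)\phi(S_0),\tag{1}$$

$$f_{k+1}(S_n)=f_k(S_n)+\alpha_k\frac{\lambda_{S_n}}{d_\mu(S_n)}\big(g\rho_{0:n-1}f_k(S_0)+1-f_k(S_n)\big).\tag{2}$$

The *emphasis rate* $\lambda_s>0$ is the expected step size of entry $s$ divided by the value step size. A table with one common step size has $\lambda_s\propto d_\mu(s)$. Let $\lambda\doteq\min_s\lambda_s$ and $\chi\doteq\max_s\lambda_s/\lambda$. We say the rates are *equal* if $\chi=1$.

**Assumption 2.** (Learning rates) The $\alpha_k$ are positive and deterministic, $\sum_k\alpha_k=\infty$, $\sum_k\alpha_k^2<\infty$, and $\alpha_k\lambda_s\le d_\mu(s)$ for all $k$ and $s$.

Both assumptions are in force throughout, and all our examples satisfy Assumption 1.

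**Mean dynamics.** Let $m(s)\doteq d_\mu(s)f(s)$ and $M\doteq\operatorname{diag}(m)$. The true emphasis of $\pi$ corresponds to $m_\pi\doteq(I-gQ_\pi^\top)^{-1}d_\mu$. The auxiliary loss adds a regression of $f$ on the Monte Carlo trace, with weight $\beta\ge0$. As in the stability analysis of Jiang et al. (2021b), we replace that trace by its stationary conditional mean. The expected updates then define the *mean dynamics*

$$\dot w=\Phi^\top Mr^n_{\pi_t}-A_tw,\qquad A_t\doteq\Phi^\top M(I-gQ_{\pi_t})\Phi,\tag{3}$$

$$\dot m=\Lambda\big[d_\mu+gQ_{\pi_t}^\top m-m+\beta(m_{\pi_t}-m)\big].\tag{4}$$

Here $\Lambda\doteq\operatorname{diag}(\lambda_s)$, $m_0\ge d_\mu$, and $t\mapsto\pi_t$ is any measurable path of policies. The sampled algorithm (1)–(2) has $\beta=0$.

If the policy is fixed, $m_t$ converges to $m_\pi$ for all rates and all $\beta$, and value learning is stable. If the policy changes but $m_t=m_{\pi_t}$ is supplied by an oracle, the matrices $A_t$ are uniformly positive definite and $w_t$ is again bounded. **Our question is which rates keep the values bounded when the policy changes and the emphasis must be learned.**

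## 2 A Critical Rate for Learning the Emphasis

The speed of value learning is set by the weighted feature covariance $\Sigma\doteq\Phi^\top M\Phi$. For a bound $L$ on its norm, define

$$\lambda^*\doteq\frac{gL}{2\sqrt{1-g(1+\beta)}}\quad\text{if }g(1+\beta)<1,\qquad\lambda^*\doteq\infty\quad\text{otherwise}.$$

**Theorem 1.** (Stability) *Suppose $\lambda\ge(2-1/\chi)\lambda^*$. For equal rates, this reads $\lambda\ge\lambda^*$.*

*(a) For every path of target policies, every solution of (3)–(4) with $\|\Sigma_t\|\le L$ for all large $t$ has $\sup_t\|w_t\|<\infty$.*

*(b) Let $\beta=0$. For every adaptive choice of target policies, the iterates of (1)–(2) satisfy $\sup_k\|w_k\|<\infty$ almost surely on the event that $\|\Sigma_k\|\le L$ for all large $k$.*

*In both cases, $w$ converges to zero if the rewards are zero.*

All proofs are in the supplementary material. The Lyapunov function is

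$$V\doteq\Big(1+\frac{gL}{2\lambda}\Big)\|w\|^2-g\sum_s\frac{m(s)v_w(s)^2}{\lambda_s}.\tag{5}$$

TD inflates $\|w\|$ when successor states have larger squared values than the states being updated. Time-reversed TD moves emphasis onto those same successors, so the second term of (5) offsets the growth of the first. The function involves neither the policy nor its true emphasis, which is why the policy may change arbitrarily fast.

For bounded features, the covariance bound holds automatically.

**Corollary 1.** (Bounded features) *Suppose $\|\phi(s)\|\le1$ for all $s$, $\beta=0$, and $\lambda>(2\chi-1)\cdot\frac12gH^{3/2}$. Then the iterates of (1)–(2) are almost surely bounded for every adaptive choice of target policies.*

The corollary covers greedy policies. It needs no projection, regularizer, target network or separation of timescales.

## 3 Divergence below the Critical Rate

In this section the rates are equal and the rewards are zero. Every policy therefore has the value function zero, which the features represent exactly.

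### 3.1 Periodic target policies

Say that the mean dynamics *diverge periodically* if, for some periodic and piecewise constant path of target policies, (3)–(4) has a solution with $m_t$ periodic and $\|w_t\|$ growing exponentially.

**Theorem 2.** (Sharpness of the critical rate) *Fix any $\gamma$, $n$, $\beta$ and $L>0$.*

*(a) If $g(1+\beta)\ge2/3$ and $\lambda<\lambda^*$, there is a finite MDP with two features on which the mean dynamics diverge periodically, with $\|\Sigma_t\|\le L$ for all $t$.*

*(b) If $g(1+\beta)<2/3$ and $\lambda\le0.55\lambda^*$, the same holds with $\lceil2/(g(1+\beta))\rceil$ features.*

*(c) If $g(1+\beta)>1$, there is a single finite MDP, with one feature bounded by one, on which the mean dynamics diverge periodically for every $\lambda$. The target alternates between two fixed policies, and only the speed of alternation depends on $\lambda$.*

Theorems 1(a) and 2(a) give a necessary and sufficient condition, including the boundary case $\lambda=\lambda^*$. In parts (a) and (b), the bound is on the covariance and not on individual feature vectors. These examples make $w$ rotate, so that the emphasis accumulated for one direction of $w$ takes effect after $w$ has turned.

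**The Monte Carlo loss.** Proposition 2 of Jiang et al. (2021b) shows that a large $\beta$ stabilizes a linear emphasis model under a fixed policy. Theorem 2 shows that this benefit does not carry over to value learning under changing policies. The critical rate increases with $\beta$ and is infinite from $\beta=\gamma^{-n}-1$ onward. For $\gamma=0.99$ and $n=10$, that limit is about $0.11$.

The two losses average differently. When policies alternate quickly, time-reversed TD learns the emphasis of the averaged transition matrix, and this is the matrix that value learning sees. Monte Carlo regression learns the average of the separate emphases. It misses states that are reached only by combining the policies.

A single feature is enough for the classical divergence examples of off-policy TD. The next proposition shows that the second feature in part (a) is necessary when $g(1+\beta)\le 1$, and that the condition in part (c) is exact.

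**Proposition 1.** (One feature) *With one feature and $g(1+\beta)\le1$, the mean dynamics are bounded for all rates, rewards and paths of target policies.*

### 3.2 Greedy target policies

Divergence does not require an adversarial schedule. Call $\pi_k$ *greedy* if it is supported on the maximizers of $r(s,a)+\gamma\sum_{s'}P(s'|s,a)v_{w_k}(s')$.

**Theorem 3.** (Greedy divergence) *For every $\kappa\in(0,1/2)$ there is an $H_0$ with the following property. Let $\gamma$ and $n$ satisfy $H\ge H_0$, and let $\lambda\le\kappa H^{3/2}$. Then there is a finite deterministic MDP with two features and $\|\phi(s)\|\le1$ on which (1)–(2), run with greedy target policies from any initialization, almost surely satisfies*

$$w_k=0\text{ for some }k\qquad\text{or}\qquad\liminf_{k\to\infty}\frac{\log\|w_k\|}{\sum_{i<k}\alpha_i}>0 .$$

Unless an iterate lands exactly on the solution, the values diverge. For equal rates, Corollary 1 therefore has the optimal exponent $3/2$ and the optimal leading constant $1/2$. The MDP has only one state with a choice of action. The greedy action there selects a long branch aligned with the current $w$. The features along the branch are placed according to where $w$ will point when the emphasis reaches them.

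## 4 Related Work

Emphatic weighting is due to Sutton et al. (2016), its $n$-step form to Jiang et al. (2021a), and the algorithm studied here to Jiang et al. (2021b). Hallak and Mannor (2017) and Gelada and Bellemare (2019) learn density ratios by time-reversed bootstrapping. For a fixed policy, Hallak et al. (2016) use Jensen's inequality to prove contraction when the decay rate of the trace exceeds $\gamma^2$. Our inequality (6) is a time-varying version of their argument, and our condition $g(1+\beta)<1$ is their condition for the effective decay rate $g/(1+\beta)$. The fixed-policy argument does not see the emphasis rate.

The closest guarantees for control restrict how the policy moves or how the weights are refreshed. Zhang et al. (2020) prove that a regularized gradient learner tracks its emphasis estimate when a smooth policy changes on a slower timescale. Zhang and Whiteson (2022) analyze control with truncated traces computed from sequential data. Van der Laan and Kallus (2025) re-estimate occupancy ratios between batches of fitted Q-iteration and prove convergence under realizability. These results allow approximate weights or yield convergence, which ours do not. We instead allow arbitrary policy changes on a single timescale and identify the exact worst-case rate. Meyn (2024) and Liu et al. (2025) prove boundedness of unweighted linear Q-learning using behavior policies that adapt to the current values. Our replay distribution is fixed and arbitrary.

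Several of our tools are classical. Centering an interval of gains, as in Lemma 2, is the idea behind the circle criterion (Zames, 1966). Instability through a rotating frame follows Markus and Yamabe (1960). The matrix in Lemma 4 comes from the Calogero–Moser system (Moser, 1975). The passage from sampled iterates to mean dynamics uses the ODE method (Borkar, 2008).

## 5 Conclusion

With a tabular emphasis and linear values, X-ETD($n$) tolerates arbitrary changes of target policy above a critical emphasis rate. For the mean dynamics, we found this rate exactly when $\gamma^n(1+\beta)\ge2/3$ and showed that the Monte Carlo loss raises it. Without that loss, greedy policies attain the worst case as the horizon grows. Our positive results give boundedness and do not give convergence to a good policy. The exact constant for $\gamma^n(1+\beta)<2/3$ remains open, as do the effects of clipped ratios and neural emphasis models.

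---

# Supplementary Material

Throughout, $h\doteq1+\beta$, and $\sigma\doteq\sqrt{1-gh}$ when $gh<1$. Differential equations hold for almost every $t$.

## A Stability

**Lemma 1.** (Emphasis dynamics)

*(i) Solutions of (4) satisfy $m_t\ge d_\mu$ and $\limsup_t\|m_t\|_1\le\chi H$.*

*(ii) Let $Q_t$ be stochastic matrices and $b_t$ a bounded source, both measurable in $t$. Then $\dot m=\lambda(b_t+gQ_t^\top m-hm)$ has exactly one solution that is bounded on $\mathbb R$, and it attracts all other solutions. It is periodic or constant if the coefficients are. Changing $b_t$ by at most $\varepsilon$ in $\ell_1$ changes it by at most $\varepsilon/(h-g)$ in $\ell_1$.*

*Proof.* (i) Since $m_\pi\ge d_\mu$, the vector $m-d_\mu$ solves a linear equation with nonnegative source and nonnegative off-diagonal coefficients. It therefore stays nonnegative. Let $Z\doteq\sum_sm(s)/\lambda_s$. Since $\|m_\pi\|_1=H$,

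$$\dot Z=(h-g)(H-\|m\|_1)\le(h-g)(H-\lambda Z).$$

The claim follows from $\|m\|_1\le\chi\lambda Z$.

(ii) Since $\|Q_t^\top x\|_1\le\|x\|_1$, the homogeneous equation contracts in $\ell_1$ at rate $\lambda(h-g)$. All claims follow by variation of constants. ∎

We use the following inequality repeatedly. For any vector $v$, put $\delta\doteq v-gQ_\pi v$. Jensen's inequality gives $g^2Q_\pi(v^2)\ge(v-\delta)^2$ entrywise. Substitute (4) and drop the nonnegative term containing $m_\pi$ to obtain

$$g\sum_s\frac{\dot m(s)v(s)^2}{\lambda_s}\ \ge\ g\|v\|_{d_\mu}^2+(1-gh)\|v\|_m^2+\|\delta\|_m^2-2\langle v,\delta\rangle_m .\tag{6}$$

**Lemma 2.** (Drift) *Suppose $\lambda\ge(2-1/\chi)\lambda^*$, and put $a\doteq gL/(2\lambda)$. Then $a<1$. At every $(w,m)$ with $m>0$ and $\|\Sigma\|\le L$, and for every $\pi$,*

$$(1-a)\|w\|^2\le V\le(1+a)\|w\|^2,\qquad\dot V\le-g\|v_w\|_{d_\mu}^2+4\sqrt L\,\|w\|\,\|r_\pi^n\|_m .$$

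*Proof.* The hypothesis says that $(2-1/\chi)a\le\sigma<1$. The term subtracted in (5) lies between $0$ and $(g/\lambda)w^\top\Sigma w\le2a\|w\|^2$, which proves the bounds on $V$.

Write $v=v_w$, $r=r^n_\pi$ and $K\doteq\Phi\Phi^\top M$. By (3),

$$\dot v=K(r-\delta),\qquad\tfrac{d}{dt}\|w\|^2=2\langle v,r-\delta\rangle_m .$$

The operator $K$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_m$, and has the same nonzero eigenvalues as $\Sigma$. Hence $\|K-\frac L2I\|_m\le L/2$. It follows that

$$B\doteq g\Lambda^{-1}K-aI=g\Lambda^{-1}\big(K-\tfrac L2I\big)+a(\lambda\Lambda^{-1}-I)$$

satisfies $\|B\|_m\le a+a(1-1/\chi)\le\sigma$. Differentiating (5) and applying (6),

$$\begin{aligned}\dot V&=2\langle v,(I-B)(r-\delta)\rangle_m-g\sum_s\dot m(s)v(s)^2/\lambda_s\\&\le-g\|v\|_{d_\mu}^2-\big[\sigma^2\|v\|_m^2+\|\delta\|_m^2-2\langle v,B\delta\rangle_m\big]+2\langle v,(I-B)r\rangle_m .\end{aligned}$$

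The bracket is at least $(\sigma\|v\|_m-\|\delta\|_m)^2\ge0$. The last term is at most $4\|v\|_m\|r\|_m$, and $\|v\|_m\le\sqrt L\|w\|$. ∎

For sampled iterates we use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted processes satisfy $\mathbb E[U_{k+1}|\mathcal F_k]\le(1+\epsilon_k)U_k+\epsilon_k-Y_k$ with $\sum_k\epsilon_k<\infty$, then almost surely $U_k$ converges and $\sum_kY_k<\infty$.

**Lemma 3.** *Let $Z_k$ be adapted, $\tau\ge k_0$ a stopping time, $c,C>0$ and $z\ge0$. Suppose that, whenever $k_0\le k<\tau$, we have $Z_k\ge0$ and*

$$|Z_{k+1}-Z_k|\le C\alpha_k(1+Z_k),\qquad\mathbb E[Z_{k+1}-Z_k|\mathcal F_k]\le c\alpha_k(z-Z_k)+C\alpha_k^2(1+Z_k).$$

*Then $\limsup_kZ_k\le z$ almost surely on $\{\tau=\infty\}$.*

*Proof.* Let $U_k\doteq(Z_k-z)_+^2$. Since $(x+y)_+^2\le x_+^2+2x_+y+y^2$, before time $\tau$ we have

$$\mathbb E[U_{k+1}|\mathcal F_k]\le(1+C'\alpha_k^2)U_k+C'\alpha_k^2-2c\alpha_kU_k .$$

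Apply the Robbins–Siegmund theorem to the stopped process. On $\{\tau=\infty\}$, $U_k$ converges and $\sum_k\alpha_kU_k<\infty$, so $U_k\to0$. ∎

**Proof of Theorem 1.** (a) By Lemma 1, eventually $\|m\|_1\le\chi H+1$. Whenever this bound and $\|\Sigma\|\le L$ both hold, Lemma 2 and the full rank of $\Phi$ give

$$\dot V\le c(z-V).\tag{7}$$

The constants $c>0$ and $z\ge0$ do not depend on the policy, and $z=0$ if the rewards vanish. The claim follows because $V\ge(1-a)\|w\|^2$.

(b) By Assumption 2, update (2) is a convex combination of numbers that are at least one, so $f_k\ge1$. Both $S_0$ and $S_n$ have law $d_\mu$. Hence the conditional mean of the increment of $(w_k,m_k)$ is $\alpha_k$ times the right side of (3)–(4). Applying Lemma 3 to $Z_k=\sum_sm_k(s)/\lambda_s$ with $\tau=\infty$ gives

$$\limsup_k\|m_k\|_1\le\chi H\quad\text{a.s.}\tag{8}$$

Fix $k_0$, and let $\tau$ be the first $k\ge k_0$ with $\|\Sigma_k\|>L$ or $\|m_k\|_1>\chi H+1$. Before $\tau$, the increment of $m_k$ is $O(\alpha_k)$ and that of $w_k$ is $O(\alpha_k(1+\|w_k\|))$. The function $V$ is quadratic in $w$ and affine in $m$. Its increment is therefore $O(\alpha_k(1+V_k))$, and differs from its linearization by $O(\alpha_k^2(1+V_k))$. By (7), Lemma 3 applies to $V_k$. By (8), the union over $k_0$ of the events $\{\tau=\infty\}$ almost surely contains the event in the theorem. ∎

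**Proof of Corollary 1.** Choose $L>\chi H$ such that $\lambda\ge(2-1/\chi)gL\sqrt H/2$. By (8), almost surely $\|\Sigma_k\|\le\|m_k\|_1\le L$ for all large $k$. Apply Theorem 1(b). ∎

**Proof of Proposition 1.** Apply (6) with $v=\phi$, for which $\langle v,\delta\rangle_m=A_t$. This gives $2A_t\ge g\|\phi\|^2_{d_\mu}-g\dot Y_t$, where $Y_t\doteq\sum_sm_t(s)\phi(s)^2/\lambda_s$ is bounded by Lemma 1. Hence $\int_s^tA_u\,du\ge c(t-s)-C$ for some $c>0$ and $C<\infty$. The scalar equation (3) is thus uniformly exponentially stable, and its input is bounded. ∎

## B Periodic Divergence

We first find rotating second moments that make $w$ grow. We then realize them in a finite MDP.

**Lemma 4.** *Under the hypotheses of Theorem 2(a) or (b), let $d$ be the stated number of features. There are $d\times d$ matrices $0\prec\Sigma_*\prec LI$ and $\Omega=-\Omega^\top$, and a vector $u$, such that $U_t\doteq e^{t\Omega}$ is periodic and*

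$$W\doteq h\Sigma_*+\tfrac1\lambda(\Omega\Sigma_*-\Sigma_*\Omega)\succ0,\qquad\|\Sigma_*^{-1/2}(\Sigma_*+\Omega)u\|^2<g\,u^\top Wu.\tag{9}$$

*Proof.* Take equally spaced numbers $0<\ell_1<\dots<\ell_d<L$, and put $L'\doteq\ell_d-\ell_1$. For $0<x<h(d-1)$, let $r\doteq x/(d-1)$. Define a skew matrix $C$ by $C_{ij}\doteq\lambda r/(\ell_j-\ell_i)$ for $i\ne j$, and set

$$\Sigma_*\doteq\operatorname{diag}(\ell_i),\qquad\Omega\doteq\Sigma_*^{1/2}C\Sigma_*^{1/2},\qquad u\doteq\Sigma_*^{-1/2}\mathbf 1/\sqrt d .$$

Then $W=\Sigma_*^{1/2}[(h-r)I+r\mathbf 1\mathbf 1^\top]\Sigma_*^{1/2}\succ0$ and $u^\top Wu=h+x$.

The left side of the second inequality in (9) equals $1+\|C\mathbf 1\|^2/d$. The cross terms in $\|C\mathbf 1\|^2$ cancel, because for distinct $a,b,c$,

$$\frac1{(b-a)(c-a)}+\frac1{(a-b)(c-b)}+\frac1{(a-c)(b-c)}=0.$$

Thus the second inequality becomes

$$1-gh+c_d(\lambda x/L')^2<gx,\qquad c_d\doteq\frac1d\sum_{i\ne j}\frac1{(i-j)^2}.\tag{10}$$

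Here $c_2=1$, and for every $d$ we have $c_d<2\sum_{j\ge1}j^{-2}<0.55^{-2}$.

If $gh\ge1$, every small $x>0$ satisfies (10). Otherwise consider $x_0\doteq2\sigma^2/g$. At $x_0$, inequality (10) is equivalent to $\sqrt{c_d}\,\lambda<gL'/(2\sigma)$, which holds when $L'$ is close to $L$. Moreover, $x_0\le h(d-1)$ is equivalent to $gh(d+1)\ge2$, which holds in both cases of the theorem. Any $x$ slightly below $x_0$ therefore works.

Finally, (9) is an open condition, so we can perturb the rotation frequencies of $\Omega$ to rational numbers. ∎

**Proof of Theorem 2.** We begin with parts (a) and (b).

*Step 1: an unstable rotating system.* Choose $c>0$ so small that $b\doteq(\Sigma_*+\Omega+cI)u$ satisfies $b^\top\Sigma_*^{-1}b<g\,u^\top Wu$. Define

$$T\doteq\frac{Wu\,b^\top\Sigma_*^{-1}}{g\,u^\top Wu},\qquad A_*\doteq\Sigma_*(I-gT^\top).$$

Then $A_*u=\Sigma_*u-b=-(\Omega+cI)u$. Consequently $e^{ct}U_tu$ solves

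$$\dot w=-U_tA_*U_t^\top w,\tag{11}$$

and the monodromy matrix of (11), its solution map over one period, has spectral radius above one. By the Cauchy–Schwarz inequality,

$$gT\Sigma_*T^\top=\frac{b^\top\Sigma_*^{-1}b}{g\,u^\top Wu}\cdot\frac{Wuu^\top W}{u^\top Wu}\prec W .$$

We can therefore fix $\xi\in(0,1)$ so small that, with $\mathcal TX\doteq\frac g{1-\xi}TXT^\top$, the matrix $G\doteq W-\mathcal T\Sigma_*$ is positive definite.

*Step 2: decomposition into layers.* Let $\mathcal RY\doteq\lambda\int_0^\infty e^{-\lambda hs}U_{-s}YU_{-s}^\top\,ds$. The solution of $\dot X=\lambda(U_tYU_t^\top-hX)$ that is bounded on $\mathbb R$ is $U_t(\mathcal RY)U_t^\top$. By the definition of $W$, the matrix $U_t\Sigma_*U_t^\top$ solves this equation for $Y=W$. Hence

$$\Sigma_*=\mathcal RG+\mathcal{RT}\Sigma_* .$$

Both $\mathcal R$ and $\mathcal T$ preserve the semidefinite order, and $\mathcal RG\succeq\theta\Sigma_*$ for some $\theta\in(0,1)$. For $X_j\doteq(\mathcal{RT})^{j-1}\mathcal RG$, iteration gives

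$$0\preceq\Sigma_*-\sum_{j=1}^JX_j=(\mathcal{RT})^J\Sigma_*\preceq(1-\theta)^J\Sigma_* .\tag{12}$$

*Step 3: the MDP.* Fix $J$ and $\varepsilon>0$. The *sites* are a hub and a gate, both with zero features, together with $J$ disjoint layers. The features of layer $j$ form a finite $\varepsilon$-net inside the ball of radius $c_0\|G\|^{1/2}(\|T\|/(1-\xi))^{j-1}$. The constant $c_0$ is chosen in Step 4 and does not depend on $\varepsilon$.

Each site has one action for each destination site. The action reaches its destination in exactly $n$ steps, through a corridor of $n-1$ states with zero features. The hub also has a one-step self-loop, called *wait*. The behavior policy is uniform except at the hub, where it waits with such high probability that $d_\mu(\text{hub})\ge1-\varepsilon$. Our target policies never wait, so $Q_\pi$ maps sites to sites and corridor states to corridor states.

The policy $\pi^{\rm in}$ sends the hub to the gate and every other site to the hub. The policy $\pi^{\rm on}_t$ acts as follows.

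- The hub and layer $J$ go to the hub.
- The gate draws $i$ uniformly from $\{1,\dots,d\}$ and goes to the site of layer 1 nearest to $c_0U_tG^{1/2}e_i$.
- A site of layer $j<J$ with feature $x$ goes to the site of layer $j+1$ nearest to $U_tTU_t^\top x/(1-\xi)$.

Ties are broken in a fixed order. Squared distances are analytic in $t$, so $\pi_t^{\rm on}$ is periodic and piecewise constant.

Neither policy on its own leads from the hub to a layer. Thus, up to $O(\varepsilon)$ in $\ell_1$, the emphases $m_{\pi^{\rm in}}$ and $m_{\pi_t^{\rm on}}$ are constant vectors supported on the hub and the gate.

*Step 4: the averaged system.* In (3)–(4), replace $Q_{\pi_t}$ by $\xi Q_{\pi^{\rm in}}+(1-\xi)Q_{\pi^{\rm on}_t}$, and replace $m_{\pi_t}$ by the corresponding mixture of emphases. Consider the periodic solution $m_t$ given by Lemma 1. In this step, implied constants may depend on $J$ but not on $\varepsilon$ or the sizes of the nets.

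The total masses of the hub, the gate and the individual layers obey a closed linear system. Its coefficients are constant, and its source is constant up to $O(\varepsilon)$. By Lemma 1(ii), the gate has mass $\bar m+O(\varepsilon)$, where $\bar m>0$ depends only on $g,\beta,\xi$ and $J$. Set $c_0^2\doteq d/(g(1-\xi)\bar m)$.

Let $\Sigma^{(j)}_t$ be the contribution of layer $j$ to $\Sigma_t$, and let $T_t\doteq U_tTU_t^\top$. The total mass is $H$, so rounding to the nets contributes $O(\varepsilon)$, and

$$\dot\Sigma^{(1)}=\lambda\big(U_tGU_t^\top-h\Sigma^{(1)}\big)+O(\varepsilon),\qquad\dot\Sigma^{(j+1)}=\lambda\Big(\tfrac g{1-\xi}T_t\Sigma^{(j)}T_t^\top-h\Sigma^{(j+1)}\Big)+O(\varepsilon).$$

By induction, $\Sigma_t^{(j)}=U_tX_jU_t^\top+O(\varepsilon)$. A site of layer $j<J$ with feature $x$ has mean successor feature $T_tx+O(\varepsilon)$. Hence

$$A_t=\sum_{j<J}\Sigma_t^{(j)}(I-gT_t^\top)+\Sigma_t^{(J)}+O(\varepsilon).$$

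Take $J$ large and then $\varepsilon$ small. By (12), $\Sigma_t$ and $A_t$ are then uniformly as close as we wish to $U_t\Sigma_*U_t^\top$ and $U_tA_*U_t^\top$. In particular, $\Phi$ has full rank and $\sup_t\|\Sigma_t\|<L$. By comparison with (11), the monodromy matrix has spectral radius above one.

*Step 5: alternation.* Divide the period into $N$ equal intervals. Use $\pi^{\rm in}$ on the first fraction $\xi$ of each interval and $\pi_t^{\rm on}$ on the rest. As $N\to\infty$, the coefficients $Q_{\pi_t}$ and $m_{\pi_t}$ converge weak-* to their mixtures.

The periodic solutions of (4) are uniformly bounded and uniformly Lipschitz. Every uniform limit of them is a periodic solution of the averaged equation, so they converge uniformly to the solution in Step 4. Thus $\Sigma_t$ converges uniformly and $A_t$ converges weak-*. The same compactness and uniqueness argument shows that the fundamental matrices of (3) converge. For large $N$, we therefore still have $\sup_t\|\Sigma_t\|<L$ and spectral radius above one. The periodic solution satisfies $m_t\ge d_\mu$ by Lemma 1. This proves (a) and (b).

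*Part (c).* If $gh>1$, then (9) holds with $d=1$, $\Sigma_*=u=1$ and $\Omega=0$. The policy $\pi^{\rm on}$ no longer depends on $t$. The averaged system of Step 4 has a constant solution $m$, which does not depend on $\lambda$, and its scalar $A$ is negative. Rescaling the feature to be at most one preserves this sign. For each $\lambda$, apply Step 5 with period one. ∎

## C Greedy Divergence

Here $\beta=0$, so $\sigma^2=1-g=1/H$. It suffices to analyze the mean dynamics at $\lambda=\kappa\sigma^{-3}$. For a smaller rate $\lambda'$, multiplying the features by $\sqrt{\lambda'/\lambda}$ gives the same mean dynamics up to a change of time scale, and the same greedy policies.

### C.1 The feature profile

A bar denotes the average of a periodic function. Choose a trigonometric polynomial $\mathsf z$ with

$$\bar{\mathsf z}=0,\qquad\sup|\mathsf z|<1,\qquad\nu\doteq\overline{\mathsf z^2}>2\kappa .$$

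A Fejér mean of a square wave with amplitude slightly below one will do.

Let $\mathsf y$ be the periodic solution of $\mathsf y-\mathsf y'=2\mathsf z$. At frequency $\zeta$, its Fourier coefficient is that of $\mathsf z$ times $2/(1-i\zeta)$. As the period of $\mathsf z$ is stretched from $0$ to $\infty$, $\overline{\mathsf y^2}$ therefore varies continuously from $0$ to $4\nu$. Fix the period so that $\overline{\mathsf y^2}=2\nu$. Since $\overline{\mathsf y\mathsf y'}=0$,

$$\overline{\mathsf y^2}=\overline{\mathsf y'^2}=2\nu,\qquad\overline{\mathsf z\mathsf y}=\nu,\qquad\overline{\mathsf z\mathsf y'}=-\nu.\tag{13}$$

The function $\mathsf y$ has mean zero, so we may translate both functions to get $\mathsf y(0)=0$. They depend only on $\kappa$.

Let $J\doteq\lceil\sigma^{-3}\rceil$ and $p_j\doteq g^j/(1-g^J)$. Put $y_j\doteq\mathsf y(\sigma j)$ and $z_j\doteq\mathsf z(\sigma j)$ for $2\le j<J$, and set both to zero for $j\in\{0,1,J\}$. For sequences $u$ and $\tilde u$, write

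$$u^+_j\doteq u_{j+1},\qquad Du\doteq u-gu^+,\qquad\langle u,\tilde u\rangle\doteq\sum_{j=0}^{J-1}p_ju_j\tilde u_j .$$

**Lemma 5.** *As $\sigma\to0$,*

$$\langle y,Dy\rangle\to2\nu,\qquad\sigma\langle z,Dy\rangle\to\nu,\qquad\sigma^2\langle y,z^+\rangle\to\nu .$$

*There is also a number $q=O(\sigma)$ such that every sequence with $S_0=0$ and $|S_j-S_{j-1}|\le c/\lambda$ satisfies*

$$\Big|\sum_{j<J}p_jz_j(Dz)_jS_j\Big|\le qc.\tag{14}$$

*Proof.* We have

$$2u_j(Du)_j=(u_j^2-gu_{j+1}^2)+\sigma^2u_j^2+g(u_j-u_{j+1})^2.$$

If $u_0=u_J=0$, summation by parts gives, for any sequence $S$,

$$2\sum_{j<J}p_ju_j(Du)_jS_j=\sum_{j=1}^{J-1}p_ju_j^2(S_j-S_{j-1})+\sum_{j<J}p_jS_j\big[\sigma^2u_j^2+g(u_j-u_{j+1})^2\big].\tag{15}$$

The weights $\sigma^2p_j$ sum to one, and $g^J\le e^{-1/\sigma}$. Summing a geometric series gives $\sigma^2\sum_{j<J}p_je^{i\zeta\sigma j}=O(\sigma)$ for each fixed $\zeta\ne0$. Thus $\sigma^2\sum_jp_jF(\sigma j)\to\bar F$ for every trigonometric polynomial $F$.

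Away from the endpoints, $y_j-y_{j+1}$ and $(Dy)_j$ both equal $-\sigma\mathsf y'(\sigma j)+O(\sigma^2)$. The terms at the endpoints vanish in the limit, because $y_2=O(\sigma)$ and $p_{J-1}$ is exponentially small. The three limits now follow from (13), using (15) with $S\equiv1$ for the first.

For (14), apply (15) with $u=z$ and $|S_j|\le cj/\lambda$. We may take

$$q\doteq\frac1{2\lambda}\sum_{j<J}p_j\big[z_j^2+j\sigma^2z_j^2+j(z_j-z_{j+1})^2\big].$$

We have $\sum_jp_j=\sigma^{-2}$ and $\sum_jjp_j=O(\sigma^{-4})$. Also $(z_j-z_{j+1})^2=O(\sigma^2)$ except at $j=1$ and $j=J-1$, which together contribute $O(1)$ to the sum. Hence $q=O(\sigma^{-2}/\lambda)=O(\sigma)$. ∎

Let $\tau_j\doteq j/\lambda$, and define

$$\omega\doteq-\frac{\langle z,Dy\rangle}{1+g\langle z,z^+\rangle/\lambda},\qquad\Gamma\doteq\langle y,Dy\rangle+\frac{g\omega}\lambda\langle y,z^+\rangle+\frac{\omega^2}\lambda\sum_{j<J}p_jz_j(Dz)_j\tau_j .$$

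Since $\langle z,z^+\rangle/\lambda=O(\sigma)$, Lemma 5 gives $\sigma\omega\to-\nu$. By (14), the last term of $\Gamma$ has magnitude at most $q\omega^2/\lambda=O(\sigma^2)$. Therefore

$$\Gamma\to2\nu-\nu^2/\kappa<0 .$$

Choose $H_0$ so that $H\ge H_0$ implies that $\omega$ is well defined, $q\le1/2$ and $\Gamma<0$. **From now on $\sigma$ is fixed**, and implied constants may depend on it.

Finally, put $a_j\doteq y_j-\omega\tau_jz_j$. Then

$$(Da)_j+\omega\tau_j(Dz)_j=(Dy)_j+\frac{g\omega}\lambda z_{j+1}.\tag{16}$$

Pairing (16) with $z$ and using the definition of $\omega$ gives

$$\omega=-\langle z,Da\rangle-\omega\sum_{j<J}p_jz_j(Dz)_j\tau_j.\tag{17}$$

### C.2 The MDP and its mean dynamics

For a small $\eta>0$, let $x_j\doteq(\eta a_j,z_j)^\top$. Then $\|x_j\|\le1$ and $x_0=x_1=x_J=0$. Let $U(\theta)$ be the rotation of the plane by $\theta$, and let $e(\theta)\doteq(\cos\theta,\sin\theta)^\top$. Take $N\ge3$ equally spaced angles $\theta_i$ and a small $\varepsilon>0$.

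The MDP has a hub with zero features and $N$ branches. At the hub, the agent either waits for one step or enters a branch. Each branch is a path with states at depths $1,\dots,nJ-1$, and then returns to the hub. In branch $i$:

- depth $1$ has feature $\varepsilon e(\theta_i)$;
- depth $nj$ has feature $U(\theta_i)x_j$, for $2\le j<J$;
- all other features are zero.

The behavior policy waits so often that $d_\mu(\text{hub})\ge1-\varepsilon$. If $w\ne0$, a greedy policy never waits, and it enters a branch whose angle is nearest to that of $w$.

**Lemma 6.** *The parameters $\eta,N,\varepsilon$ can be chosen so that the following holds. Let $(w_t,m_t)_{t\in\mathbb R}$ solve (3)–(4), with $m$ bounded, $w_t\ne0$, and $\pi_t$ greedy for almost every $t$. Then $\frac d{dt}\log\|w_t\|\ge\eta^2|\Gamma|/2$.*

*Proof.* Write $w_t=\|w_t\|e(\vartheta_t)$, where $\vartheta$ is Lipschitz. Let $T_j$ be the $j$-th arrival time of a Poisson process of rate $\lambda$, with $T_0=0$. Its mean is $\tau_j$ and its variance is $\tau_j/\lambda$. Expectations in this proof are over these times.

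*Step 1: the delayed emphasis.* By Lemma 1(ii), replacing $d_\mu$ in (4) by a unit mass at the hub changes $m_t$ by $O(\varepsilon)$ in $\ell_1$. After this replacement, only depths divisible by $n$ carry mass. Their total masses solve an autonomous system, so the total at depth $nj$ is its equilibrium value $p_j$, where the hub has depth zero. Along branch $i$,

$$\dot m(i,n)=\lambda\big(gp_0\pi_t(i)-m(i,n)\big),\qquad\dot m(i,nj+n)=\lambda\big(g\,m(i,nj)-m(i,nj+n)\big).$$

Solving these equations in order gives $m_t(i,nj)=p_j\mathbb E[\pi_{t-T_j}(i)]$.

A greedy angle at time $s$ is within $O(1/N)$ of $\vartheta_s$, and the features at depth one affect $A_t$ by $O(\varepsilon)$. Given $\eta$, we can therefore choose $N$ and $\varepsilon$ so that

$$\Big\|A_t-\sum_{j<J}p_j\,\mathbb E\big[U(\vartheta_{t-T_j})\,x_j(Dx)_j^\top\,U(\vartheta_{t-T_j})^\top\big]\Big\|\le\eta^3 .$$

Put $\psi_j\doteq\vartheta_t-\vartheta_{t-T_j}$ and $\Delta_j\doteq\eta(Da)_j\cos\psi_j+(Dz)_j\sin\psi_j$. In polar coordinates, (3) becomes

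$$\dot\vartheta=-\sum_jp_j\mathbb E\big[(z_j\cos\psi_j-\eta a_j\sin\psi_j)\Delta_j\big]+O(\eta^3),\tag{18}$$

$$\tfrac d{dt}\log\|w\|=-\sum_jp_j\mathbb E\big[(\eta a_j\cos\psi_j+z_j\sin\psi_j)\Delta_j\big]+O(\eta^3).\tag{19}$$

Implied constants from here on do not depend on $\eta$, $N$, $\varepsilon$ or the solution.

*Step 2: the rotation is slow.* Let $c\doteq\operatorname{ess\,sup}|\dot\vartheta|<\infty$. The sequence $S_j=\mathbb E[\sin\psi_j\cos\psi_j]$ has $S_0=0$ and increments of size at most $c/\lambda$. By (18) and (14), $c\le qc+O(\eta)$. Hence $c=O(\eta)$ and $\psi_j=O(\eta T_j)$.

*Step 3: the rotation is nearly uniform.* Taylor expansion in (18) now gives

$$\dot\vartheta=-\eta\langle z,Da\rangle-\sum_jp_jz_j(Dz)_j\mathbb E\psi_j+O(\eta^3).$$

Subtract $\eta$ times (17), and let $c'\doteq\operatorname{ess\,sup}|\dot\vartheta-\eta\omega|$. Applying (14) to $S_j=\mathbb E\psi_j-\eta\omega\tau_j$ gives $c'\le qc'+O(\eta^3)$. Thus

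$$\psi_j=\eta\omega T_j+O(\eta^3T_j).$$

*Step 4: growth.* Substitute this into (19). By (16) and the definition of $a_j$, the right side of (19) equals

$$-\eta^2\sum_jp_j\,\mathbb E\Big[\big(y_j+\omega z_j(T_j-\tau_j)\big)\Big((Dy)_j+\frac{g\omega}\lambda z_{j+1}+\omega(Dz)_j(T_j-\tau_j)\Big)\Big]+O(\eta^3).$$

Since $T_j-\tau_j$ has mean zero and variance $\tau_j/\lambda$, this is $-\eta^2\Gamma+O(\eta^3)$. Choose $\eta$ small enough. ∎

### C.3 The sampled algorithm

**Proof of Theorem 3.** Let $A_k$ be the matrix in (3) evaluated at $(m_k,\pi_k)$. The updates have the form

$$w_{k+1}=w_k-\alpha_k(A_k+\Xi_k)w_k,\qquad m_{k+1}=m_k+\alpha_k\big[\lambda(d_\mu+gQ_{\pi_k}^\top m_k-m_k)+\zeta_k\big],$$

where $\Xi_k$ and $\zeta_k$ are martingale differences of size $O(1+\|m_k\|_1)$. By (8), $m_k$ is almost surely bounded. The series $\sum_k\alpha_k\Xi_k$ and $\sum_k\alpha_k\zeta_k$ then have summable conditional variances, so they converge almost surely. Fix a sample path with these properties on which no $w_k$ is zero.

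Interpolate the iterates linearly, and the policies as step functions, at the times $t_k\doteq\sum_{i<k}\alpha_i$. Let $s_l\to\infty$ be any sequence, and consider

$$t\mapsto\big(w(s_l+t)/\|w(s_l)\|,\ m(s_l+t)\big).$$

We have $\|w_{k+1}-w_k\|=O(\alpha_k\|w_k\|)$. So on each compact interval, for large $l$, these functions are uniformly bounded and uniformly Lipschitz, and their first components are bounded away from zero. Along a subsequence they converge locally uniformly on $\mathbb R$, and the shifted policies converge weak-*.

The limit satisfies the hypotheses of Lemma 6, for three reasons.

1. The noise vanishes. For $m$, this follows from the convergence of $\sum_k\alpha_k\zeta_k$. For $w$, it follows from the convergence of $\sum_k\alpha_k\Xi_k$ by summation by parts, since the normalized $w$ has bounded variation on compact intervals.
2. A policy that never waits makes at most one decision in $n$ steps. Hence $Q_\pi$ is affine in the branch probabilities, and the integral forms of (3)–(4) pass to the limit.
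3. On any compact set of times at which a branch is strictly suboptimal for the limiting $w$, that branch is unused for all large $l$. The limiting policy is therefore greedy almost everywhere.

Lemma 6 applies to every such limit. Since the sequence $s_l$ was arbitrary, there is a constant $c>0$ with

$$\liminf_{s\to\infty}\big[\log\|w(s+1)\|-\log\|w(s)\|\big]\ge c .$$

Summing over unit intervals gives $\liminf_k\log\|w_k\|/t_k\ge c$. ∎
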